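# Global Stabilization of Attitude Dynamics on SO(3) with Keep-Out Constraints: The Sharp Threshold and Its Extremal Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much keep-out angle is needed to remove the topological obstruction to global attitude stabilization. We consider finitely many fixed cones of half-angle at most $\pi/2$, imposed on arbitrary body-fixed sensors. If the half-angles sum to less than $\pi$, the body can spin about a fixed axis without touching any cone. As a result, no locally Lipschitz time-invariant feedback stabilizes an attitude from the whole feasible set. If the sum equals $\pi$ and the feasible set is nonempty, such a feedback exists exactly when the cones form an explicit closed chain. For every list of half-angles with sum at least $\pi$, the cones can be placed so that the logarithmic barrier controller of Kulumani, Poole and Lee is globally stabilizing. The method also extends the zone theorem of Jiang and Polyanskii to subspaces of every codimension, with the sharp constant.

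## I. Introduction

The attitude of a rigid body evolves on the special orthogonal group $\mathsf{SO}(3)$. A full revolution about a fixed axis is a loop in this group that cannot be contracted. Continuous time-invariant feedback therefore cannot stabilize an attitude globally [2].

Spacecraft must also keep their optical sensors away from bright objects. Kulumani, Poole and Lee [1] treat such keep-out cones directly on $\mathsf{SO}(3)$, by multiplying an attractive potential with a logarithmic barrier. Later approaches include reference governors [3], stereographic projection [4], feedback on spheres with star-shaped obstacles [5], and sliding mode control [6]. These designs work around undesired equilibria, typically assuming that the forbidden regions are separated.

However, a constraint also deletes attitudes from the state space, and so it may delete the loops responsible for the obstruction. This raises a question that appears not to have been considered. *Can keep-out cones make global stabilization possible, and how much keep-out angle does it take?*

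The question is related to a problem in discrete geometry. Fejes Tóth [7] conjectured that zones covering a sphere have total width at least $\pi$. Jiang and Polyanskii [8] proved this and found the equality case. Ortega-Moreno [9] and Zhao [10] gave proofs for equal widths through trigonometric polynomials, and Glazyrin, Karasev and Polyanskii [11] extended that method to arbitrary spherical segments. These theorems produce one uncovered point, whereas our question requires an entire uncovered loop. Applied to a fixed body axis, [11] yields such a loop when the half-angles sum to less than $\pi/2$. For the analogous problem with subspaces of higher codimension, estimates without sharp constants appear in [12].

This paper shows that the threshold for the sum of the half-angles is exactly $\pi$, whatever their number and relative sizes. We classify all configurations with nonempty feasible set that permit global stabilization at the threshold. Unlike the extremal coverings of [8], they form continuous families. For suitably placed cones, the controller of [1] is itself globally stabilizing, and the cones may remove an arbitrarily small fraction of $\mathsf{SO}(3)$.

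Maximizing a product and restricting it to a circle is the idea of [9], [10], and slicing a wide region into thin ones is taken from [11]. We apply these ideas to a logarithmic potential on the space of spins, in a form that also determines the equality case.

## II. Problem Formulation

### A. Attitude Dynamics

Let $R\in\mathsf{SO}(3)$ map body coordinates to inertial coordinates. The equations of motion are

$$J\dot\Omega+\Omega\times J\Omega=u+\Delta,\qquad \dot R=R\hat\Omega, \tag{1}$$

where $J$ is the positive definite inertia matrix, $\Omega$ is the angular velocity, $u$ is the control moment, and $\hat xy=x\times y$. The constant disturbance $\Delta$ is zero except in Proposition 5.

We write $\angle(x,y)\in[0,\pi]$ for the angle between unit vectors, and $\langle x\rangle\in[0,\pi]$ for the distance from a real number $x$ to $2\pi\mathbb Z$.

### B. State Inequality Constraints

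For $i=1,\dots,m$, let $r_i\in\mathsf S^2$ be a body-fixed direction, $v_i\in\mathsf S^2$ a fixed inertial direction, and $0<\theta_i\le\pi/2$ a half-angle. Directions may be repeated. The feasible set and the total half-angle are

$$\mathcal F=\{R\in\mathsf{SO}(3)\mid r_i^TR^Tv_i<\cos\theta_i\text{ for all }i\},\qquad \Theta=\sum_i\theta_i .$$

Replacing $(r_i,v_i)$ by $(-r_i,-v_i)$ does not change a constraint.

For a desired attitude $R_d\in\mathcal F$, the error function of [1] is $\Psi=AB$, where

$$A=\tfrac12\operatorname{tr}[G(I-R_d^TR)],\qquad B=1-\frac1\alpha\sum_i\ln\frac{\cos\theta_i-r_i^TR^Tv_i}{1+\cos\theta_i}. \tag{2}$$

Here $G$ is diagonal and positive definite, and $\alpha>0$. The domain of $\Psi$ is $\mathcal F$. With the error vector $e_R$ defined by $\dot\Psi=e_R\cdot\Omega$, the control law of [1] is

$$u=-k_Re_R-k_\Omega\Omega+\Omega\times J\Omega,\qquad k_R,k_\Omega>0. \tag{3}$$

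A *global stabilizer* is a locally Lipschitz time-invariant feedback, possibly with an internal state in $\mathbb R^d$, that has two properties. All solutions starting in $\mathcal F\times\mathbb R^3\times\mathbb R^d$ remain there for all $t\geq 0$. Also, an equilibrium with $R=R_d$ and $\Omega=0$ is stable and attracts all of these solutions.

## III. Global Attitude Control on SO(3) with Inequality Constraints

For $a,b\in\mathsf S^2$, the *spin* $(a,b)$ is the loop $\{R\mid Ra=b\}$. It is a full revolution about the body axis $a$, held along the inertial direction $b$. A spin is *safe* if it lies in $\mathcal F$. Let

$$\lambda_i=\angle(a,r_i),\qquad \mu_i=\angle(b,v_i).$$

During the spin, $Rr_i$ traces the circle of radius $\lambda_i$ about $b$, so its least angle to $v_i$ is $|\lambda_i-\mu_i|$. The spin is safe exactly when $|\lambda_i-\mu_i|>\theta_i$ for all $i$.

**Proposition 1 (Safe Spin).** If $\Theta<\pi$, there is a spin with

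$$|\lambda_i-\mu_i|\ge\theta_i+\frac{\pi-\Theta}{m}\qquad\text{for all }i .$$

*Proof.* See Appendix A.

In quaternion terms, each constraint removes a tube of radius $\theta_i/2$ about a great circle of $\mathsf S^3$, and a safe spin is a great circle missing all the tubes. A corresponding statement holds in every dimension.

**Proposition 2 (Zone Theorem for Subspaces).** Let $1\le k<n$, let $E_1,\dots,E_m\subset\mathbb R^n$ be subspaces of codimension $k$, and let $0<\rho_i\le\pi/2$. If $\sum_i\rho_i\le\pi/2$, there is a $k$-dimensional subspace $L$ such that

$$\operatorname{dist}(x,E_i)\ge\sin\rho_i\qquad\text{for all unit }x\in L\text{ and all }i .$$

If $\sum_i\rho_i>\pi/2$, this conclusion fails for some choice of the $E_i$.

*Proof.* See Appendix B.

The case $k=1$ is the inequality of [8]. Thus nothing is lost in the constant when a single direction is replaced by a subspace of the largest possible dimension.

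### A. Attitude Control without Disturbance

We say that the constraints form a *Möbius chain* if $\Theta=\pi$ and, after reordering them and changing the signs of some pairs $(r_i,v_i)$,

$$\angle(r_i,r_{i+1})+\angle(v_i,v_{i+1})=\theta_i+\theta_{i+1},\qquad i=1,\dots,m, \tag{4}$$

where $(r_{m+1},v_{m+1},\theta_{m+1})=(-r_1,-v_1,\theta_1)$. The name refers to the sign reversal with which the chain closes. The main result is the following.

**Proposition 3 (Threshold and Extremal Configurations).** Suppose that $\Theta\le\pi$ and $R_d\in\mathcal F$. The following are equivalent.

1. A global stabilizer exists.
2. There is no safe spin.
3. The constraints form a Möbius chain, and in particular $\Theta=\pi$.
4. $\mathcal F$ is diffeomorphic to $\mathbb R^3$.

When these hold, the stabilizer can be chosen smooth and without internal state.

*Proof.* See Appendix C.

For given half-angles with $\Theta=\pi$, Möbius chains form a family with $m-1$ parameters. Choose any $d_i\in[0,\theta_i+\theta_{i+1}]$ with $\sum_i d_i=\pi$. Place the $r_i$ along one great circle with gaps $d_i$, and the $v_i$ along another with gaps $\theta_i+\theta_{i+1}-d_i$.

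Proposition 3 and Lemma 2 in Appendix C show that, for $\Theta<\pi$, the function $\Psi$ has a critical point other than $R_d$ for every $G$ and $\alpha$. The list of critical points in [1, Proposition 1(iv)], which for generic data contains only $R_d$, is therefore incomplete. The possibility of further critical points is also noted in [6].

The stabilizer in Proposition 3 is built from a diffeomorphism and is not explicit. For one class of configurations, the law (3) works as it stands.

**Proposition 4 (Global Attitude Control).** Suppose that $v_i=-R_dr_i$ for all $i$, and that the zones

$$\{n\in\mathsf S^2\mid |n\cdot r_i|\le\sin(\theta_i/2)\} \tag{5}$$

cover $\mathsf S^2$. Then $R_d$ is the only critical point of $\Psi$, and (3) is a global stabilizer for all admissible $G,\alpha,k_R,k_\Omega$. For any half-angles with $\Theta\ge\pi$, the zones cover $\mathsf S^2$ when

$$r_i=(\cos\xi_i,\sin\xi_i,0),\qquad \xi_i=\theta_1+\dots+\theta_{i-1}+\theta_i/2 . \tag{6}$$

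*Proof.* See Appendix D.

Hence cones with prescribed half-angles can be arranged to permit global stabilization if and only if $\Theta\ge\pi$. Appendix D also shows that the margin in Proposition 1 is optimal.

### B. Adaptive Control

For an unknown constant $\Delta$, the adaptive law of [1] with identity regressor is

$$u=-k_Re_R-k_\Omega\Omega+\Omega\times J\Omega-\bar\Delta,\qquad \dot{\bar\Delta}=k_\Delta(\Omega+ce_R). \tag{7}$$

**Proposition 5 (Global Adaptive Attitude Control).** Under the hypotheses of Proposition 4, let the gains be positive with $c\,k_\Delta\|J\|<k_Rk_\Omega$. Then every solution of (1), (7) with $R(0)\in\mathcal F$ remains feasible, and $(R,\Omega,\bar\Delta)=(R_d,0,\Delta)$ is globally asymptotically stable on $\mathcal F\times\mathbb R^3\times\mathbb R^3$.

*Proof.* See Appendix E.

The proof needs no bound on the Hessian of $\Psi$, which is unbounded near the cones. Lyapunov functions with this feature were used for integral control on Lie groups in [13].

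## IV. Numerical Examples

The following values come directly from the propositions.

First, consider three sensors, each of which must avoid the Sun by $30^\circ$ and a second object by $25^\circ$. Then $m=6$ and $\Theta=165^\circ$. For any mounting of the sensors and any positions of the two objects, some spin clears all six cones by at least $2.5^\circ$.

Next, take (6) with $\theta_i=\pi/m$ and $v_i=-R_dr_i$. Each cone removes the fraction $\sin^2(\theta_i/2)$ of $\mathsf{SO}(3)$, so together they remove at most $\pi^2/(4m)$. Eighteen cones of $10^\circ$ make (3) globally stabilizing while removing less than $14\%$ of all attitudes. With 180 cones of $1^\circ$, the figure is below $1.4\%$.

Finally, take $\theta_i=45^\circ$ and the pairs $(e_1,e_1)$, $(e_2,e_1)$, $(e_2,e_2)$, $(-e_1,e_2)$. They satisfy (4), and the feasible set

$$\{R\mid R_{11},\,R_{12},\,R_{22},\,-R_{21}<1/\sqrt2\}$$

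contains $\operatorname{diag}[-1,-1,1]$. It is therefore diffeomorphic to $\mathbb R^3$. Narrowing any one cone, however slightly, restores the obstruction. So does replacing $-R_{21}$ by $R_{21}$, since the spin with $a=-b=(e_1+e_2)/\sqrt2$ is then safe.

## V. Conclusions

Fixed keep-out cones can remove the obstruction to global attitude stabilization. The least total half-angle that does so is $\pi$, and it is attained exactly by the Möbius chains with nonempty feasible set. Below this value, a steady spin always survives.

These results concern the whole feasible set and time-invariant feedback. They do not exclude stabilization on one component of a disconnected feasible set, and they do not classify the stabilizable configurations with $\Theta>\pi$.

## Appendix

### A. Proof of Proposition 1

We use standard properties of subharmonic functions [14].

**Lemma 1.** Let $T_\omega(t)=c_0(\omega)+c_1(\omega)\cos2t+c_2(\omega)\sin2t$ have real, bounded, measurable coefficients, where $\omega$ ranges over a measure space of mass $\Lambda\le\pi$. Suppose that $h(t)=\int\ln|T_\omega(t)|\,d\omega$ is finite at $0$ and satisfies $h(t)\le h(0)$ for all real $t$. For a Borel set $E\subset\mathbb R$, let $\nu(E)$ be the integral over $\omega$ of the number of zeros of $T_\omega$ in $E$, counted with multiplicity. Assume that

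$$\liminf_{\rho\to0^+}\frac{\nu([-\rho,\rho])}{2\rho}\ge2. \tag{8}$$

Then $\Lambda=\pi$, $h$ is constant on $\mathbb R$, $d\nu=2\,dt$, and almost every $T_\omega$ has two zeros in $[0,\pi)$.

*Proof.* The same integral defines a subharmonic function $h$ on $\mathbb C$, with $h(\bar z)=h(z)$. Since $e^{2\mathrm iz}T_\omega(z)$ is a polynomial in $\zeta=e^{2\mathrm iz}$, the function

$$H(\zeta)=h(z)-h(0)-2\Lambda\operatorname{Im}z$$

is subharmonic in $\zeta$ on $\mathbb C$. It is nonpositive on $|\zeta|=1$. By the maximum principle, either $H\equiv0$ or $H<0$ in the open unit disc.

In the first case put $\epsilon=0$. In the second, choose $\epsilon>0$ with $H\le\epsilon\ln|\zeta|$ on $|\zeta|=1/2$. This inequality then holds for $1/2\le|\zeta|\le1$. In both cases, near $z=0$,

$$h(z)-h(0)\le2(\Lambda-\epsilon)|\operatorname{Im}z| .$$

The mean of $h-h(0)$ over $|z|=\rho$ is thus at most $4(\Lambda-\epsilon)\rho/\pi$. Jensen's formula, integrated over $\omega$, shows that this mean is at least

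$$\int_0^\rho\frac{\nu([-s,s])}{s}\,ds\ge(4-o(1))\rho .$$

Hence $\Lambda=\pi$ and $\epsilon=0$, so $h(z)=h(0)+2\pi|\operatorname{Im}z|$ off the real axis. This also holds on the axis, because subharmonic functions that agree almost everywhere coincide. Taking Laplacians gives $d\nu=2\,dt$. Finally, $\nu([0,\pi))=2\Lambda$, while a nonzero $T_\omega$ has at most two zeros in $[0,\pi)$. ∎

For $s\in[0,\pi]$, define

$$\begin{aligned}P_{i,s}(a,b)&=(\cos s-\cos(\lambda_i-\mu_i))(\cos s-\cos(\lambda_i+\mu_i))\\&=(a\cdot r_i)^2+(b\cdot v_i)^2-2(a\cdot r_i)(b\cdot v_i)\cos s-\sin^2s .\end{aligned} \tag{9}$$

This identity holds for any real $\lambda_i,\mu_i$ whose cosines are $a\cdot r_i$ and $b\cdot v_i$. Let each $I_i$ be a finite union of relatively open intervals of $[0,\pi]$, with $\sum_i|I_i|\le\pi$, and set

$$U(a,b)=\sum_i\int_{I_i}\ln|P_{i,s}(a,b)|\,ds .$$

We have

$$\int_{I_i}\ln|\cos s-\cos x|\,ds=|I_i|\ln2+\int_{I_i\cup(-I_i)}\ln\Big|\sin\frac{x-s}2\Big|\,ds . \tag{10}$$

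Since $\ln|\sin|$ is locally integrable, $U$ is continuous on $\mathsf S^2\times\mathsf S^2$. It also changes by a uniformly small amount when the $I_i$ are changed on sets of small measure.

A *pencil* starting at $(a,b)$ is a curve

$$a(t)=a\cos t+\dot a\sin t,\qquad b(t)=b\cos t+\dot b\sin t,$$

where $\dot a\perp a$ and $\dot b\perp b$ are unit vectors. By (9), the restriction of $P_{i,s}$ to a pencil has the form required in Lemma 1, with $\omega=(i,s)$.

**Claim.** If $(a,b)$ maximizes $U$ and $|\lambda_j-\mu_j|\in I_j$ for some $j$, then some pencil starting there satisfies (8). In particular, $\sum_i|I_i|=\pi$.

Indeed, choose the pencil with $a(t)\cdot r_j=\cos(\lambda_j+t)$ and $b(t)\cdot v_j=\cos(\mu_j-t)$. Then $P_{j,s}$ vanishes whenever $s=\langle\lambda_j-\mu_j+2t\rangle$. For small $\rho$, this value stays in $I_j$ and has total variation $4\rho$ on $[-\rho,\rho]$. Hence $\nu([-\rho,\rho])\ge4\rho$, and Lemma 1 applies.

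Now take $I_i=[0,\theta_i+\epsilon)$ with $0<\epsilon<(\pi-\Theta)/m$. The total length is less than $\pi$, so every maximizer satisfies $|\lambda_i-\mu_i|\ge\theta_i+\epsilon$ for all $i$. Letting $\epsilon$ increase to $(\pi-\Theta)/m$ and using compactness completes the proof. ∎

### B. Proof of Proposition 2

By compactness, it suffices to treat $\sum_i\rho_i<\pi/2$. Let $N_i$ be the orthogonal projection onto $E_i^\perp$, and let $X=[x_1,\dots,x_k]$ be an orthonormal basis of $L$. Write the eigenvalues of $X^TN_iX$ as $\sin^2\varphi_{ij}$, with $\varphi_{ij}\in[0,\pi/2]$. Define

$$P_{i,s}(L)=\det\big[X^T(N_i-\sin^2(s/2)I)X\big]=2^{-k}\prod_j(\cos s-\cos2\varphi_{ij}).$$

By (10), the function $\sum_i\int_0^{2\rho_i}\ln|P_{i,s}(L)|\,ds$ is continuous on the Grassmannian. Let $L$ maximize it, and suppose that $\varphi=\varphi_{i1}<\rho_i$ for some $i$.

Choose $X$ to diagonalize $X^TN_iX$. Write $x_1=e\cos\varphi+f\sin\varphi$ with unit vectors $e\in E_i$ and $f\in E_i^\perp$. If $\varphi>0$, both are orthogonal to $x_2,\dots,x_k$, because $x_1$ and $N_ix_1$ are. If $\varphi=0$, then $e=x_1$, and we can choose $f$ orthogonal to $x_2,\dots,x_k$ since $\dim E_i^\perp=k$.

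Replace $x_1$ by $e\cos(\varphi+t)+f\sin(\varphi+t)$. Each determinant is a quadratic form in $x_1$, so it has the form required in Lemma 1. Moreover, $P_{i,s}$ vanishes when $s=\langle2\varphi+2t\rangle$, which gives (8) as before. Lemma 1 yields $\sum_i2\rho_i=\pi$, a contradiction. Thus $\varphi_{ij}\ge\rho_i$ for all $i,j$, as required.

For sharpness, choose $0<\rho_i'<\rho_i$ with $\sum_i\rho_i'=\pi/2$. Choose lines $\ell_i\subset\mathbb R^2$ such that every direction in the plane is within angle $\rho'_i$ of some $\ell_i$. Put $E_i=\ell_i\oplus\mathbb R^{n-k-1}\oplus0$. Every $k$-dimensional subspace contains a unit vector $x$ in the $(n-k+1)$-dimensional space $\mathbb R^2\oplus\mathbb R^{n-k-1}\oplus0$. This vector satisfies $\operatorname{dist}(x,E_i)\le\sin\rho_i'$ for some $i$. ∎

### C. Proof of Proposition 3

The following energy argument is standard [15].

**Lemma 2.** Let $\Psi:\mathcal F\to[0,\infty)$ be any smooth proper function whose only critical point is $R_d$, with $\Psi(R_d)=0$. Then (3) is a global stabilizer.

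*Proof.* The function $\mathcal V=\frac12\Omega\cdot J\Omega+k_R\Psi$ is proper and positive definite, and $\dot{\mathcal V}=-k_\Omega\|\Omega\|^2$. A solution with $\Omega\equiv0$ has $e_R=0$, so LaSalle's principle applies. ∎

#### (4) implies (1)

Take a diffeomorphism $\Phi:\mathcal F\to\mathbb R^3$ with $\Phi(R_d)=0$, and apply Lemma 2 to $\|\Phi\|^2$.

#### (1) implies (2)

This is the usual topological argument, as in [2]. Regard a safe spin as a loop of initial states, with zero velocity and zero internal state. Stability and attraction imply uniform attraction on compact sets. The flow therefore deforms the loop into an arbitrarily small neighborhood of the equilibrium. This is impossible, because a spin is not contractible in $\mathsf{SO}(3)$.

#### (2) implies (3)

Assume that there is no safe spin. By Proposition 1, $\Theta=\pi$, and so $m\ge2$. Define $U$ with $I_i=[0,\theta_i)$, and let $M$ be its set of maximizers.

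Call a pencil *extremal* if it starts in $M$ and satisfies (8). By Lemma 1, an extremal pencil lies in $M$ and has $d\nu=2\,dt$. Each index $i$ contributes mass $2\theta_i$ to $\nu([0,\pi))$.

*Step 1: an extremal pencil exists.* For small $\epsilon>0$, use instead the sets $[0,\theta_i+\epsilon)$, with $[\theta_1/2-m\epsilon,\theta_1/2+m\epsilon]$ removed from the first. Their total length is $\pi-m\epsilon$. By the Claim, at a maximizer of the modified potential each $|\lambda_i-\mu_i|$ avoids its set. This spin is not safe, so $|\lambda_1-\mu_1|$ lies in the removed interval. Letting $\epsilon\to0$ gives a point of $M$ with $|\lambda_1-\mu_1|=\theta_1/2$. The Claim now provides an extremal pencil.

*Step 2: the density of zeros.* Call $(a,b)$ *regular* if $a\ne\pm r_i$ and $b\ne\pm v_i$ for all $i$. A pencil has only finitely many other points. Call $g=\lambda_i\pm\mu_i$ the two *phases* of index $i$, and call such a phase *active* if $\langle g\rangle<\theta_i$.

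At a regular point, each phase is smooth and its gradient is a pair of unit vectors $(n,w)$. Here $n$ is tangent to the great circle through $a$ and $r_i$, and $w$ is tangent to the one through $b$ and $v_i$.

By Sard's theorem, for almost every $s$ the real zeros of each factor in (9) along a pencil are simple and occur at regular points. The area formula then shows that $\nu$ has density

$$\delta(t)=\sum_{\text{active phases}}|n\cdot\dot a(t)+w\cdot\dot b(t)| . \tag{11}$$

This expression is lower semicontinuous at regular points. So a pencil starting at a regular point of $M$ with $\delta(0)\ge2$ is extremal. Moreover, $\delta(0)>2$ is impossible there, since it would contradict $d\nu=2\,dt$.

Suppose that two phases, with gradients $(n,w)$ and $(n',w')$, are active at a regular point of $M$. We call this a *double point*. Since $\delta(0)\le2$ for all unit $\dot a,\dot b$,

$$\|n+n'\|+\|w+w'\|\le2,\qquad\|n-n'\|+\|w-w'\|\le2 .$$

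For unit vectors, $\|n+n'\|+\|n-n'\|\ge2$, with equality only if $n'=\pm n$. It follows that $(n',w')=\pm(n,-w)$. This relation cannot hold pairwise for three phases. Hence exactly two are active, and at a double point

$$\delta=2\max\{|n\cdot\dot a|,\ |w\cdot\dot b|\}. \tag{12}$$

On an extremal pencil, every index has an active phase at some regular point where $\delta=2$. If this is the only active phase there, then $\dot a=\pm n$ and $\dot b=\pm w$. At a double point, (12) gives at least one of these equalities. We conclude:

$(*)$ *On an extremal pencil, for every $i$, either $r_i$ lies on the circle $a(\cdot)$ or $v_i$ lies on the circle $b(\cdot)$. If $M$ has no double points, both hold.*

*Step 3: there are no double points.* Let $(a,b)$ be a double point, with an active phase of index $j$ and gradient $(n,w)$. By (12), the pencil with direction $(\dot a,w)$ is extremal for every $\dot a$. Choose $\dot a$ so that the circle $a(\cdot)$ contains no $r_i$. Then $(*)$ places every $v_i$ in $\operatorname{span}(b,v_j)$.

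The pencil with direction $(n,\dot b)$, where $\dot b\perp w$, is also extremal. For small $t\ne0$, its points are double points with the same active phases. The preceding argument places every $v_i$ in the different plane $\operatorname{span}(b(t),v_j)$ as well. Hence $v_i=\pm v_j$ for all $i$.

All constraint functions are then constant on the spin $(R_d^Tv_j,v_j)$. This spin contains $R_d\in\mathcal F$, so it is safe, a contradiction.

*Step 4: a tiling of the circle.* Fix an extremal pencil. By $(*)$, we can write $r_i=a(\xi_i)$ and $v_i=b(\eta_i)$. Define $\sigma_i=\xi_i+\eta_i$, $\tau_i=\xi_i-\eta_i$, and the closed arcs

$$S_i=\{\sigma\mid\langle\sigma-\sigma_i\rangle\le\theta_i\},\qquad K_i=\{\tau\mid\langle\tau-\tau_i\rangle\le\theta_i\} \tag{13}$$

in $\mathbb R/2\pi\mathbb Z$. Each family has total length $2\pi$.

At the point $(a(x),b(y))$, the two numbers $\langle\lambda_i\pm\mu_i\rangle$ are, in some order,

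$$\langle x+y-\sigma_i\rangle\quad\text{and}\quad\langle x-y-\tau_i\rangle . \tag{14}$$

Along the pencil $x=y=t$, the second is constant. So, almost everywhere, $\delta(t)$ is twice the number of arcs $S_i$ containing $2t$. Since $\delta=2$, the $S_i$ tile the circle.

If the $K_i$ covered the circle, they would also tile it. By (10) and (14), $U$ would be constant on the torus $\{(a(x),b(y))\}$. This torus would lie in $M$, and almost all its points would be double, contrary to Step 3. Thus some angle lies outside every $K_i$. After shifting the parameter of $b(\cdot)$, we may take this angle to be $\pi$.

Order the constraints along the tiling, and choose real representatives with

$$|\tau_i|<\pi-\theta_i,\qquad \sigma_{i+1}-\sigma_i=\theta_i+\theta_{i+1},\qquad \sigma_{m+1}=\sigma_1+2\pi,\qquad\tau_{m+1}=\tau_1 .$$

Redefine $\xi_i=(\sigma_i+\tau_i)/2$ and $\eta_i=(\sigma_i-\tau_i)/2$. This changes each pair $(r_i,v_i)$ at most by a common sign, and gives $(r_{m+1},v_{m+1})=(-r_1,-v_1)$.

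*Step 5: both sequences are nondecreasing.* Fix $i$, and consider the spin $(a(x),b(y))$ with $x+y=\sigma_i+\theta_i$ and $x-y=\pi$. By (14), it strictly satisfies every constraint other than $i$ and $i+1$. For those two,

$$\lambda_i=x-\xi_i=\frac{\pi-\tau_i+\theta_i}2,\qquad \mu_i=\eta_i-y=\lambda_i-\theta_i,$$

$$\lambda_{i+1}=x-\xi_{i+1}=\frac{\pi-\tau_{i+1}-\theta_{i+1}}2,\qquad \mu_{i+1}=\eta_{i+1}-y=\lambda_{i+1}+\theta_{i+1},$$

and all four numbers lie in $(0,\pi)$.

Suppose that $\xi_{i+1}<\xi_i$. Then $\lambda_{i+1}=\lambda_i+\angle(r_i,r_{i+1})$, with both summands positive. A small rotation of $a$ about $r_i$ preserves $\lambda_i$ and strictly decreases $\lambda_{i+1}$. This makes constraint $i+1$ strict. A much smaller increase of $\lambda_i$ then makes the spin safe, a contradiction.

If $\eta_{i+1}<\eta_i$, we similarly rotate $b$ about $v_{i+1}$ to decrease $\mu_i$, and then increase $\mu_{i+1}$. This again gives a safe spin.

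Hence the increments of each sequence are nonnegative, and they sum to $\pi$. They therefore equal $\angle(r_i,r_{i+1})$ and $\angle(v_i,v_{i+1})$. Adding the two gives equation (4).

#### (3) implies (4)

*Step 1: normal form.* The broken geodesics $r_1,\dots,r_{m+1}$ and $v_1,\dots,v_{m+1}$ each join antipodal points. By equation (4), their lengths sum to $2\pi$. Each is therefore a half great circle traversed monotonically. After rotating the two frames,

$$r_i=(\cos\xi_i,\sin\xi_i,0),\qquad v_i=(\cos\eta_i,\sin\eta_i,0),$$

where both sequences are nondecreasing with total increase $\pi$. Define $\sigma_i,\tau_i,S_i,K_i$ as in (13). The $S_i$ tile the circle, $\tau_{m+1}=\tau_1$, and $|\tau_{i+1}-\tau_i|\le\theta_i+\theta_{i+1}$. In particular, consecutive arcs $K_i$ intersect, and $|\tau_j-\tau_l|\le\pi$ for all $j,l$.

The real intervals $[\tau_i-\theta_i,\tau_i+\theta_i]$ have as their union an interval $[\tau_j-\theta_j,\tau_l+\theta_l]$. Its length is less than $2\pi$ unless $m=2$ and $|\tau_1-\tau_2|=\pi$. In that case $(r_2,v_2)=\pm(r_1,-v_1)$ and $\mathcal F$ is empty, which is excluded. So the complement $T$ of $\bigcup_i K_i$ is a nonempty open arc.

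Let $(x_0,x_1,x_2,x_3)$ be a unit quaternion for $R$. Put $z=x_1+\mathrm ix_2$, $z'=x_0-\mathrm ix_3$, $\sigma=2\arg z$ and $\tau=2\arg z'$. The upper left $2\times2$ block of $R$ acts on $\mathbb C$ by $\zeta\mapsto\overline{z'}^{\,2}\zeta+z^2\bar\zeta$. Hence constraint $i$ reads

$$|z|^2p_i(\sigma)+|z'|^2q_i(\tau)<0,$$

where

$$p_i=\frac{\cos(\sigma-\sigma_i)-\cos\theta_i}{\sin\theta_i},\qquad q_i=\frac{\cos(\tau-\tau_i)-\cos\theta_i}{\sin\theta_i}.$$

Note that $S_i=\{p_i\ge0\}$ and $K_i=\{q_i\ge0\}$. Since the $S_i$ cover the circle, $z'\ne0$ on $\mathcal F$.

The sinusoid $q_i+q_l$ has mean $-(\cot\theta_i+\cot\theta_l)\le0$. Its squared amplitude minus its squared mean is

$$\frac{2\,[\cos(\tau_i-\tau_l)-\cos(\theta_i+\theta_l)]}{\sin\theta_i\sin\theta_l}.$$

The same computation applies to $p_i+p_l$. Therefore, everywhere on the circle,

$$p_i+p_l\le0\ \text{ if }i\ne l,\qquad q_i+q_l<0\ \text{ if }K_i\cap K_l=\emptyset . \tag{15}$$

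*Step 2: the slices are arcs.* Fix $\sigma$. Let $D_\sigma$ be the set of $\tau$ for which some $\rho>0$ satisfies $\rho\,p_i(\sigma)+q_i(\tau)<0$ for all $i$. It is open and contains $T$. We show that it is a proper arc.

The set $N=\{i\mid\sigma\in S_i\}$ consists of one index or two consecutive indices. Eliminating $\rho$ shows that the complement of $D_\sigma$ is the union of the $K_i$ with $i\in N$ and the sets

$$K_{il}=\{\tau\mid |p_l|\,q_i(\tau)+p_i\,q_l(\tau)\ge0\},\qquad i\in N,\ l\notin N .$$

Each $K_{il}$ is a superlevel set of a sinusoid, so it is connected or empty. If $K_i$ meets $K_l$, then $K_{il}$ contains $K_i\cap K_l$ and so meets $K_i$. Otherwise, (15) gives, for $\tau\notin K_i$,

$$|p_l|q_i+p_iq_l=(|p_l|-p_i)q_i+p_i(q_i+q_l)<0,$$

so that $K_{il}\subset K_i$. Since consecutive $K_i$ intersect, the complement of $D_\sigma$ is connected and nonempty, as required.

*Step 3: $\mathcal F$ is contractible.* Put $\mathcal F_0=\mathcal F\cap\{\tau\in T\}$ and $\mathcal F_1=\mathcal F\cap\{z\ne0\}$. These open sets cover $\mathcal F$. In the coordinates $(\tau,z/z')$, each slice of $\mathcal F_0$ with fixed $\tau$ is star-shaped about $0$. So $\mathcal F_0$ deformation retracts onto $T$ and is contractible.

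Fix a real representative $\tau_*$ of a point of $T$, and lift each arc $D_\sigma$ to the real interval containing $\tau_*$. The union of these lifts is open, because a compact subarc of $D_\sigma$ stays in $D_{\sigma'}$ for nearby $\sigma'$. Thus $\tau$ becomes a continuous real function on $\mathcal F_1$. Fix the sign of the quaternion by $\arg z'=\tau/2$. The coordinates $(\arg z,\tau,\rho)$, with $\rho=|z|^2/|z'|^2$, then identify $\mathcal F_1$ with an open subset of $\mathsf S^1\times\mathbb R\times(0,\infty)$.

If $Y$ is a manifold, an open subset of $Y\times\mathbb R$ whose fibers are nonempty intervals projects to $Y$ by a homotopy equivalence. Indeed, a partition of unity gives a section, onto which the fibers contract linearly. Apply this first to $\rho$ and then to $\tau$. It follows that $\arg z$ maps both $\mathcal F_1$ and $\mathcal F_0\cap\mathcal F_1$ to $\mathsf S^1$ by homotopy equivalences.

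Hence the inclusion $\mathcal F_0\cap\mathcal F_1\subset\mathcal F_1$ is a homotopy equivalence. By the van Kampen and Mayer–Vietoris theorems, $\mathcal F$ is simply connected and acyclic. Being a manifold, it is contractible.

*Step 4: $\mathcal F$ is an open ball.* The function $\prod_i(\cos\theta_i-r_i^TR^Tv_i)^{-1}$ is smooth, proper and semialgebraic on $\mathcal F$. By the semialgebraic Sard theorem [16], it has finitely many critical values. So $\mathcal F$ is diffeomorphic to the interior of a sufficiently high sublevel set $C$.

The compact three-manifold $C$ is contractible, so its boundary is a two-sphere by Poincaré–Lefschetz duality. Being simply connected, $C$ lifts to an embedded submanifold of $\mathsf S^3$. By Alexander's theorem [17], a smooth two-sphere in $\mathsf S^3$ bounds a smooth ball on each side. Thus $C$ is a ball, and $\mathcal F$ is diffeomorphic to $\mathbb R^3$. ∎

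### D. Proof of Proposition 4

Write $R=R_d\exp(\phi\hat n)$ with $n\in\mathsf S^2$ and $0\le\phi\le\pi$. Rodrigues' formula gives

$$r_i^TR^Tv_i=-1+(1-\cos\phi)(1-(n\cdot r_i)^2),\qquad A=\tfrac12(1-\cos\phi)(\operatorname{tr}G-n^TGn).$$

At $\phi=\pi$, constraint $i$ fails exactly when $n$ lies in the zone (5). Hence $\phi<\pi$ on $\mathcal F$.

For $0<\phi<\pi$, we have $\partial_\phi A>0$, $\partial_\phi B\ge0$ and $B\ge1$. So $\partial_\phi\Psi>0$, and $R_d$ is the only critical point. At the boundary of $\mathcal F$, $B\to\infty$ while $A$ stays bounded away from zero. Thus $\Psi$ is proper, and Lemma 2 applies.

For (6), every $n$ is orthogonal to $(\cos\xi,\sin\xi,0)$ for some $\xi\in[0,\pi]$. If $\Theta\ge\pi$, some $i$ satisfies $|\xi-\xi_i|\le\theta_i/2$. Then $|n\cdot r_i|\le\sin(\theta_i/2)$, so the zones cover $\mathsf S^2$. ∎

To see that the margin in Proposition 1 is optimal, use (6) with the angles $\theta_i'=\theta_i+(\pi-\Theta)/m$, and set $v_i=-R_dr_i$. A spin is not contractible, so it contains an attitude with $\phi=\pi$. At that attitude, $\angle(Rr_i,v_i)\le\theta_i'$ for some $i$.

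### E. Proof of Proposition 5

Set $\gamma=ck_\Delta/k_R$, $D=k_\Omega I-\gamma J$ and $Q=(\gamma D+k_\Delta I)^{-1}$. The matrices $D$ and $Q$ commute, and the gain condition makes them positive definite. With $y=\Delta-\bar\Delta-\gamma J\Omega$, the closed loop is

$$J\dot\Omega=-k_Re_R+y-D\Omega,\qquad \dot y=-k_\Delta\Omega-\gamma(y-D\Omega).$$

Consider the proper, positive definite function

$$\mathcal V=\tfrac12\Omega\cdot J\Omega+k_R\Psi+\tfrac12y\cdot Qy .$$

Using $I-k_\Delta Q=\gamma QD$, we obtain

$$\dot{\mathcal V}=-\gamma\,(y-D\Omega)\cdot Q(y-D\Omega)-k_\Delta\,\Omega\cdot QD\Omega\le0 .$$

Every solution therefore stays in a compact subset of $\mathcal F\times\mathbb R^3\times\mathbb R^3$, and the equilibrium is stable. A solution with $\dot{\mathcal V}\equiv0$ has $\Omega=y=0$, and hence $e_R=0$. By Proposition 4 this means $R=R_d$, and LaSalle's principle completes the proof. ∎
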